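\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage{enumitem}
\usepackage{tikz-cd}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newcommand{\B}{\mathbb{B}}
\newcommand{\Lset}{\mathcal{L}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\title{Kronecker product factorizations from nested blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Voet and De Novellis showed that the Kronecker factorizations of a square binary matrix into square binary factors can all be assembled from those of length two, and that maximal divisibility chains of their sizes produce prime factorizations. We give a shorter proof. For a nonzero matrix, we fix one nonzero entry and consider the nested blocks that contain it. Every factorization is a telescoping product of quotients of these blocks. This formula yields existence, uniqueness for prescribed sizes and a primality criterion together, and it exhibits the factors as submatrices. Their theorem on maximal matrices follows. The zero matrix, for which uniqueness fails, is covered separately.
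\end{abstract}

\section{Introduction}
This note concerns the ways in which a matrix $A \in \{0,1\}^{n \times n}$ can be written as
\begin{equation}
\label{eq: factorization}
A = A_1 \otimes A_2 \otimes \dots \otimes A_\ell,
\end{equation}
where $\ell \geq 2$ and each $A_i$ is a square binary matrix of size $n_i \geq 2$. Neither the number of factors nor their sizes are given.

Kronecker structure is widely used to compress matrices \cite{vanloan2000} and to model networks \cite{leskovec2010}. For prescribed sizes, recognizing it is a classical problem. Van Loan and Pitsianis \cite{vanloan1993} rearranged the entries of a matrix so that products of two factors become matrices of rank one. With more factors one obtains a tensor, and a nonzero real tensor has rank one as soon as all its unfoldings between consecutive modes do. This is the rank one case of Oseledets' theorem on tensor trains \cite[Theorem 2.1]{oseledets2011}. In both settings the rearrangement depends on the sizes.

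The problem with unknown sizes was solved by Voet and De Novellis \cite{voet2025}. Let $\Lset$ collect the sizes of the left factors in all factorizations of length two. They proved that sizes $(n_1,\dots,n_\ell)$ with product $n$ occur in \eqref{eq: factorization} exactly when their proper partial products lie in $\Lset$, and that maximal divisibility chains in $\Lset$, called branches, yield factorizations that cannot be refined \cite[Corollaries 3.11 and 3.14]{voet2025}. Their theorem then describes and counts the branches when $\Lset$ contains all nontrivial divisors of $n$ \cite[Theorem 3.15]{voet2025}. The proof has three stages. Uniqueness for nonzero $A$ is shown by recursion on the length (Lemma 2.4). Factorizations are then glued, two at a time (Lemma 3.8, Corollaries 3.10 and 3.11). Finally, primality is checked separately for the first, the last and the inner factors (Lemma 3.13, Corollary 3.14). A further pass recovers the factors from their sizes.

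We replace these stages with one formula. For $A \neq 0$, we attach a block $B_d$ of $A$ to each divisor $d$ of $n$, before any factorization is chosen. In every factorization, the trailing products $A_{i+1} \otimes \dots \otimes A_\ell$ turn out to be among these blocks. Hence \eqref{eq: factorization} splits into $\ell$ independent equations, each with one unknown factor, which are solved by inspection. The complete argument is Lemma~\ref{lem: blocks} and Theorem~\ref{th: main}. It uses only the definition and the associativity of the Kronecker product, and needs no rearrangement, rank argument or gluing step.

The ingredients have precedents. The fact that the blocks of $X \otimes Y$ are zero or equal to $Y$ already drives the proofs of \cite[Lemmas 2.4 and 3.8]{voet2025}. Cheng \cite[Proposition 4.4]{cheng2025} reads the factors of a decomposable vector, for prescribed sizes, from the slices through its first nonzero entry. Nested index sets are used in cross interpolation of tensors \cite{savostyanov2014}, and identifying equal sub-blocks is the principle of decision diagrams \cite{bryant1986}. Our contribution is to use a single family of blocks for all choices of sizes, and to keep identities between these blocks in place of existence statements about sizes.

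Section~\ref{se: problem} recalls the terminology. Section~\ref{se: decomposable} contains the proofs, and Section~\ref{se: graph} interprets the formula on the decomposition graph. Section~\ref{se: conclusion} concludes.

\section{Problem description}
\label{se: problem}
Let $\B=\{0,1\}$ and $A \in \B^{n \times n}$ with $n \geq 2$. Unless stated otherwise, all matrices are square and binary. The Kronecker product $X \otimes Y$ is the block matrix with blocks $x_{st}Y$. It is associative, and the $1 \times 1$ matrix $(1)$ is its identity. The notions below come from \cite{voet2025}.

\begin{definition}[Factorization]
An identity \eqref{eq: factorization} with $\ell \geq 2$ and all $n_i \geq 2$ is an $(n_1,\dots,n_\ell)$ \emph{factorization} of $A$, of \emph{length} $\ell$. A matrix is \emph{decomposable} if it has a factorization, and \emph{prime} otherwise. A factorization is \emph{prime} if all its factors are.
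\end{definition}

By associativity, a decomposable matrix has a factorization of length two. A matrix whose size is a prime number is prime.

\begin{definition}[Left index, maximal matrix]
A divisor $d$ of $n$ with $1<d<n$ is a \emph{left index} if $A$ has a $(d,n/d)$ factorization. The set of left indices is denoted by $\Lset$. A decomposable matrix is \emph{maximal} if every such divisor is a left index.
\end{definition}

\begin{definition}[Chain, branch]
A \emph{chain} is a sequence $1=d_0<d_1<\dots<d_\ell=n$, with $\ell \geq 2$, in which each term divides the next and $d_1,\dots,d_{\ell-1} \in \Lset$. Its \emph{sizes} are the ratios $n_i=d_i/d_{i-1}$. A left index $c$ can be \emph{inserted at step $i$} if $d_{i-1} \mid c \mid d_i$ and $d_{i-1}<c<d_i$. A \emph{branch} is a chain that allows no insertion.
\end{definition}

In \cite{voet2025}, a branch starts at an element of $\Lset$ that is minimal for divisibility, repeatedly moves to a minimal proper multiple in $\Lset$, and stops when there is none. These three rules forbid an insertion at the first step, at an inner step and at the last step, respectively. The two definitions therefore agree, except that we include the endpoints $1$ and $n$.

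\section{Decomposable matrices}
\label{se: decomposable}
We begin with a nonzero matrix $A$ and fix one of its nonzero entries, the \emph{pivot}.

\begin{definition}[Pivot block]
For a divisor $d$ of $n$, cut $A$ into a $d \times d$ array of blocks of size $n/d$, the \emph{blocks of level $d$}. The one containing the pivot is denoted by $B_d$.
\end{definition}

Thus $B_1=A$, $B_n=(1)$ and no $B_d$ is zero. If $d \mid e \mid n$, then $B_d$ is an $(e/d) \times (e/d)$ array of blocks of level $e$. The next lemma applies to every $e \in \Lset$, and also to $e=n$ because $A=A \otimes (1)$.

\begin{lemma}
\label{lem: blocks}
Let $A=X \otimes Y \neq 0$, with $X$ of size $e$. Then $Y=B_e$ and, for every divisor $d$ of $e$, exactly one matrix $P_{d,e}$ satisfies
\begin{equation}
\label{eq: step}
B_d = P_{d,e} \otimes B_e.
\end{equation}
\end{lemma}
\begin{proof}
The blocks of level $e$ are the matrices $x_{st}Y$, so each is $0$ or $Y$. As $B_e \neq 0$, we have $B_e=Y$. Hence $B_d$ is an array of blocks equal to $0$ or $B_e$, and \eqref{eq: step} holds exactly when $P_{d,e}$ has its ones at the positions of the nonzero blocks.
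\end{proof}

The quotients $P_{d,e}$, of size $e/d$, are the only matrices that can appear as factors.

\begin{theorem}
\label{th: main}
Let $A \in \B^{n \times n}$ be nonzero.
\begin{enumerate}[noitemsep]
\item Every chain $(d_0,\dots,d_\ell)$ gives a factorization
\begin{equation}
\label{eq: telescope}
A = P_{d_0,d_1} \otimes P_{d_1,d_2} \otimes \dots \otimes P_{d_{\ell-1},d_\ell},
\end{equation}
and every factorization of $A$ arises in this way from exactly one chain.
\item The $i$th factor in \eqref{eq: telescope} is decomposable if and only if a left index can be inserted at step $i$.
\end{enumerate}
In particular, a factorization is determined by its sizes, and the prime factorizations are in bijection with the branches.
\end{theorem}
\begin{proof}
1. Applying \eqref{eq: step} along the chain gives
\begin{equation*}
A = B_{1} = P_{d_0,d_1} \otimes B_{d_1} = P_{d_0,d_1} \otimes P_{d_1,d_2} \otimes B_{d_2} = \cdots,
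\end{equation*}
which ends in \eqref{eq: telescope} since $B_n=(1)$. Conversely, take a factorization \eqref{eq: factorization}. Its sizes force $d_i=n_1 \cdots n_i$. For $0<i<\ell$, splitting the product after $A_i$ shows that $d_i \in \Lset$ and, by Lemma~\ref{lem: blocks}, that
\begin{equation*}
B_{d_i}=A_{i+1} \otimes \dots \otimes A_\ell.
\end{equation*}
This also holds for $i=0$ and for $i=\ell$, the empty product being $(1)$. Therefore $B_{d_{i-1}}=A_i \otimes B_{d_i}$, that is, $A_i=P_{d_{i-1},d_i}$.

2. Put $d=d_{i-1}$ and $e=d_i$. If $P_{d,e}=U \otimes V$ with sizes $u,v \geq 2$, splitting \eqref{eq: telescope} after $U$ shows that $du \in \Lset$, and $du$ can be inserted at step $i$. Conversely, if $c$ can be inserted at step $i$, then $B_d=P_{d,c} \otimes B_c=P_{d,c} \otimes P_{c,e} \otimes B_e$. Hence $P_{d,e}=P_{d,c} \otimes P_{c,e}$, and both factors have size at least $2$.
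\end{proof}

\begin{remark}
\label{rem: test}
Both $\Lset$ and the factors can be read from $A$. A nontrivial divisor $e$ of $n$ is a left index if and only if every block of level $e$ is $0$ or $B_e$. Necessity was shown in Lemma~\ref{lem: blocks}, and sufficiency is the definition of the Kronecker product. This restates the Cartesian product test of \cite[Lemma 3.5]{voet2025}. Moreover, since the pivot equals $1$, equation \eqref{eq: step} shows that $P_{d,e}$ is the submatrix of $B_d$ formed by every $(n/e)$th row and column, including those through the pivot.
\end{remark}

\begin{example}
\label{ex: twelve}
The matrix of \cite[Example 2.6]{voet2025} has size $12$ and its ones are in positions $(1,1)$ and $(4,1)$. Take the first as the pivot. There is a single nonzero block at each of the levels $2$ and $3$. There are two equal ones at level $4$ and two different ones at level $6$. Thus $\Lset=\{2,3,4\}$, and the branches are $(1,2,4,12)$ and $(1,3,12)$. Let $E_r$ be the matrix of size $r$ whose only nonzero entry is in position $(1,1)$. Along the first branch,
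\begin{equation*}
B_1=E_2 \otimes B_2, \qquad B_2=C \otimes B_4, \qquad B_4=E_3, \qquad \text{where } C=\begin{pmatrix} 1 & 0 \\ 1 & 0 \end{pmatrix},
\end{equation*}
so $A=E_2 \otimes C \otimes E_3$. The second branch gives $A=E_3 \otimes B_3$, and the $4 \times 4$ block $B_3$ is prime because $6 \notin \Lset$.
\end{example}

From now on we allow $A=0$. The theorem on maximal matrices \cite[Theorem 3.15]{voet2025} follows by the same count as in that paper.

\begin{theorem}
\label{th: maximal}
Let $A \in \B^{n \times n}$ be maximal, and write $n=\prod_{j=1}^m p_j^{k_j}$ with distinct primes $p_j$ and $k_j \geq 1$. Then the sizes $(n_1,\dots,n_\ell)$ of any branch are those of a prime factorization of $A$, and
\begin{enumerate}[noitemsep]
\item every $n_i$ belongs to $\{p_1,\dots,p_m\}$;
\item $\ell=k_1+\dots+k_m$;
\item there are $\ell!/(k_1! \cdots k_m!)$ branches.
\end{enumerate}
\end{theorem}
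\begin{proof}
All nontrivial divisors of $n$ are left indices. So every ordered way of writing $n$ as a product of two or more integers $n_i \geq 2$ defines a chain, and an insertion at step $i$ is possible exactly when $n_i$ is composite. As $n$ is composite, the branches correspond to the orderings of its prime factors, with $p_j$ repeated $k_j$ times. This gives the three claims. A factorization with these sizes is provided by \eqref{eq: telescope} if $A \neq 0$, and by zero factors if $A=0$. It is prime because its sizes are prime numbers.
\end{proof}

We can now state \cite[Corollaries 3.11 and 3.14]{voet2025} with no restriction on $A$.

\begin{corollary}
\label{cor: all}
Let $A \in \B^{n \times n}$ and $n=n_1 \cdots n_\ell$, with $\ell \geq 2$ and all $n_i \geq 2$. Then $A$ has an $(n_1,\dots,n_\ell)$ factorization if and only if $n_1 \cdots n_i \in \Lset$ for $0<i<\ell$. If the $n_i$ are the sizes of a branch, every such factorization is prime.
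\end{corollary}
\begin{proof}
For $A \neq 0$, this is contained in Theorem~\ref{th: main}. For $A=0$, zero factors realize all tuples of sizes. Both sides of the equivalence then hold and $A$ is maximal, so the sizes of a branch are prime numbers by Theorem~\ref{th: maximal}.
\end{proof}

\begin{remark}
The hypothesis $A \neq 0$ in Theorem~\ref{th: main} is necessary. The zero matrix of size $8$ equals $0 \otimes Y$ for every $Y$ of size $4$, so uniqueness fails. For $Y=\operatorname{diag}(1,1,1,0)$, which is prime by Remark~\ref{rem: test}, this factorization is prime although $(1,2,8)$ is not a branch.
\end{remark}

\begin{remark}
The proof of Theorem~\ref{th: main} also applies to a nonzero rectangular matrix over a field, with factors of any shape other than $1 \times 1$, provided that factorizations differing only by rescaling of the factors are identified. Levels and left indices are then pairs, ordered by componentwise divisibility. In Lemma~\ref{lem: blocks}, $B_e$ is a nonzero multiple of $Y$. Each block of level $e$ is thus a unique multiple of $B_e$, and $P_{d,e}$ lists the coefficients. The telescoping ends at the value of the pivot, which multiplies the right-hand side of \eqref{eq: telescope}. In the converse, each trailing product is a nonzero multiple of $B_{d_i}$, so $A_i$ is a nonzero multiple of $P_{d_{i-1},d_i}$. The proof of the second claim is unchanged.
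\end{remark}

\section{The decomposition graph}
\label{se: graph}
In \cite[Section 4]{voet2025}, the branches are drawn as colored paths on the vertex set $\Lset$, with the ratios $e/d$ as edge weights. For $A \neq 0$, Theorem~\ref{th: main} shows that the factor carried by an edge depends only on its endpoints. The factors can therefore serve as labels, and the colors can be dropped.

Let $G$ be the directed graph on $\Lset \cup \{1,n\}$ with an edge $d \to e$, labeled $P_{d,e}$, whenever $d$ properly divides $e$ and no left index lies strictly between them for divisibility.

\begin{corollary}
\label{cor: graph}
Let $A \in \B^{n \times n}$ be nonzero and decomposable. Taking the Kronecker product of the labels along a path defines a bijection from the directed paths from $1$ to $n$ in $G$ to the prime factorizations of $A$.
\end{corollary}
\begin{proof}
Since $\Lset \neq \emptyset$, there is no edge $1 \to n$. The paths from $1$ to $n$ are thus exactly the branches, and Theorem~\ref{th: main} applies.
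\end{proof}

For Example~\ref{ex: twelve}, the two prime factorizations are the two paths of the graph
\begin{equation*}
\begin{tikzcd}[column sep=large, row sep=small]
& 2 \arrow[rr, "C"] & & 4 \arrow[dr, "E_3"] & \\
1 \arrow[ur, "E_2"] \arrow[drr, "E_3"'] & & & & 12 \\
& & 3 \arrow[urr, "B_3"'] & &
\end{tikzcd}
\end{equation*}

\section{Conclusion}
\label{se: conclusion}
Every factorization of a nonzero square binary matrix into square binary factors is a telescoping product of quotients of the blocks around one nonzero entry. Existence, uniqueness and primality, which were established in separate stages in \cite{voet2025}, all follow from the identity $B_d=P_{d,e} \otimes B_e$. Together with a direct treatment of the zero matrix, this recovers the classification of Voet and De Novellis and their theorem on maximal matrices in full.

\end{document}
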